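# Contextual Bandits with Large Action Spaces: A Short Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Foster, Langford and Mineiro (2022) showed that contextual bandits with linearly structured actions and a general model class admit $\sqrt T$ regret, with time and memory that do not depend on the number of actions. We give a short, self-contained proof of their main theorem, including the high-probability regret bound and the computational guarantees for their design subroutine. One completed square drives both the statistical and the computational argument. The proof also shows that their normalizing constant need not be computed, and that a smaller set of oracle queries saves a factor of the dimension in the cost of the design.

## 1 Introduction

In a contextual bandit problem, a learner sees a context, picks an action, and is told the reward of that action alone. When the action set is huge, neither regret nor running time can be allowed to grow with its size. Zhu, Foster, Langford and Mineiro (2022), henceforth ZFLM, met both requirements for mean rewards of the form
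$$f^\star(x,a)=\langle\phi(x,a),g^\star(x)\rangle,$$
with known features $\phi(x,a)\in\mathbb R^d$ and an unknown map $g^\star$ from an arbitrary class. Their algorithm, SpannerIGW, uses one oracle for online regression and one for linear optimization over actions. The proof of its guarantee, their Theorem 2, has three layers.

- *Exploration.* The regret of a round is split into four terms, and the hardest is handled by comparing three covariance matrices and their inverses (their Lemma 4).
- *Concentration.* A regret decomposition is quoted from earlier work (their Lemma 7). It rests on separate martingale bounds for the rewards and for the square loss.
- *Computation.* An approximate maximization oracle is built for a nonlinearly reweighted embedding. This requires bounding the unknown maximum from both sides, locating an optimal multiplier, and controlling its discretization (their Theorems 3 and 4 and Lemma 9).

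**Contributions.** We prove the whole theorem from first principles (Theorem 1(a) and (b)). The only outside tools are Cramer's rule and the Cauchy–Schwarz, Hadamard and Markov inequalities. The same proof reduces the number of optimization queries per round from $O(d^3\log^2(T/r))$ to $O(d^2\log T\log(T/r))$, where $r$ measures the quality of an initial basis (Theorem 1(c)).

**Our techniques.** We perturb the estimated model by a vector $u$ and bound the resulting rewards by a square (Lemma 1). Taking $u$ along the estimation error bounds the regret of a round in one line, with no covariance matrices. Taking $u$ along a dual basis vector shows, again in one line, that linear optimization detects a basis that fails to be a spanner. Detection is all the local search needs, so the approximate maximization oracle and its analysis drop out. Finally, a single exponential moment bound handles rewards and square loss together.

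The reweighting and the idea of a geometric grid of linear queries are ZFLM's. The determinant local search is due to Awerbuch and Kleinberg (2008). Section 5 gives further credits.

### 1.1 Organization

Section 2 fixes the model and Section 3 proves the basic inequality. Section 4 states the algorithms and their guarantees. Sections 5 and 6 cover related work and open questions. The remaining proofs are in Appendices A and B.

## 2 Problem Setting

The setting is that of ZFLM. In each of $T\ge2$ rounds, the learner sees a context $x_t$, draws an action $a_t\in\mathcal A$ from a distribution $p_t$, and observes $r_t(a_t)$. Here $r_t:\mathcal A\to[-1,1]$ is random. Contexts and reward distributions may be chosen adaptively.

We write $\mathbb E_t$ for expectation given everything determined before $a_t$ and $r_t$ are drawn, including $x_t$, $p_t$ and the learner's current estimate. Under this conditioning, $a_t$ and $r_t$ are independent.

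**Function approximation.** The model class $\mathcal F$ consists of the functions $f_g(x,a)=\langle\phi(x,a),g(x)\rangle$ for $g\in\mathcal G$, where $\|\phi(x,a)\|\le1$ and $\|g(x)\|\le1$. For each $x$, the vectors $\phi(x,a)$ span $\mathbb R^d$. The class is realizable: some $f^\star=f_{g^\star}\in\mathcal F$ satisfies $\mathbb E_t[r_t(a)]=f^\star(x_t,a)$ for all $t$ and $a$.

**Regret.** With $a_t^\star$ a maximizer of $f^\star(x_t,\cdot)$, put
$$\mathrm{Reg}_{\mathsf{CB}}(T)=\sum_{t=1}^T\big(r_t(a_t^\star)-r_t(a_t)\big).$$

### 2.1 Computational Oracles

**Regression.** In round $t$, this oracle supplies $\hat f_t=f_{\hat g_t}$ with $\hat g_t\in\operatorname{conv}(\mathcal G)$, and is then given $(x_t,a_t,r_t(a_t))$. For a known bound $\mathrm{Reg}_{\mathsf{Sq}}(T)\ge0$, it guarantees on every sequence that
$$\sum_{t=1}^T\big(\hat f_t(x_t,a_t)-r_t(a_t)\big)^2-\inf_{f\in\mathcal F}\sum_{t=1}^T\big(f(x_t,a_t)-r_t(a_t)\big)^2\le \mathrm{Reg}_{\mathsf{Sq}}(T).\tag{1}$$
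Evaluating $\hat g_t(x_t)$ and updating take time $\mathcal T_{\mathsf{Sq}}$ and memory $\mathcal M_{\mathsf{Sq}}$.

**Action optimization.** Given $x$ and $v\in\mathbb R^d$, this oracle returns a maximizer of $a\mapsto\langle\phi(x,a),v\rangle$, using time $\mathcal T_{\mathsf{Opt}}$ and memory $\mathcal M_{\mathsf{Opt}}$.

As in ZFLM, arithmetic has unit cost, an action occupies one unit of memory, and reading a feature vector takes time $O(d)$.

### 2.2 Additional Notation

Within one round, we drop $t$ and $x_t$ and write $\phi(a)$, $\hat f(a)$, $f^\star(a)$, and $\hat g,g^\star\in\mathbb R^d$. The greedy action $\hat a$ is a maximizer of $\hat f$, and $\mathbb I_{\hat a}$ is the point mass at $\hat a$. We use mass-function notation for distributions. For non-discrete distributions, the same formulas hold as relations between measures.

## 3 Warm-Up: Completing the Square

Fix a round and a parameter $\eta>0$. The weights and the reweighted embedding of ZFLM are
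$$w(a)=1+\eta\big(\hat f(\hat a)-\hat f(a)\big)\in[1,1+2\eta],\qquad \bar\phi(a)=\frac{\phi(a)}{\sqrt{w(a)}}.$$
For $u\in\mathbb R^d$, define the *score*
$$\ell_u(a)=\langle\phi(a),u\rangle-w(a).$$

**Lemma 1.** *For every $u\in\mathbb R^d$:*

*(i) $\ell_u(a)$ differs from $\langle\phi(a),\eta\hat g+u\rangle$ by a constant independent of $a$;*

*(ii) $\ell_u(a)\le\frac14\langle\bar\phi(a),u\rangle^2$ for every $a$.*

*Proof.* Part (i) follows from the definition of $w$. In (ii), the right side minus the left side equals $\big(\sqrt{w(a)}-\frac12\langle\bar\phi(a),u\rangle\big)^2$. ∎

By (i), the optimization oracle maximizes any score exactly. By (ii), a design for $\bar\phi$ controls every score.

**Definition 1.** Let $C_{\mathrm{opt}}\ge1$ and $K=C_{\mathrm{opt}}\,d$. A distribution $q$ on $\mathcal A$ is a *$C_{\mathrm{opt}}$-approximate optimal design* for $\bar\phi$ if
$$\langle\bar\phi(a),u\rangle^2\le K\,\mathbb E_{b\sim q}\langle\bar\phi(b),u\rangle^2\qquad\text{for all }a\in\mathcal A,\ u\in\mathbb R^d.\tag{2}$$

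This is the usual condition $\sup_a\|\bar\phi(a)\|_{V^{-1}}^2\le K$ for $V=\mathbb E_q[\bar\phi\bar\phi^\top]$. Indeed, the features span $\mathbb R^d$, and $\|z\|^2_{V^{-1}}=\sup_{u\ne0}\langle z,u\rangle^2/(u^\top Vu)$.

## 4 Efficient, Near-Optimal Exploration

### 4.1 Algorithm and Statistical Guarantees

> **Algorithm 1: SpannerIGW (ZFLM), with $\lambda$ left free**
>
> Input: $\gamma>0$. Set $\eta=\gamma/K$. In each round:
>
> 1. Observe the context. Obtain $\hat g$ and then $\hat a$ from the oracles.
> 2. Compute a $C_{\mathrm{opt}}$-approximate optimal design $q$ for $\bar\phi$.
> 3. Take any $\lambda\in[\frac12,1]$. Set
> $$p(a)=\frac{q(a)/2}{\lambda+w(a)-1}\qquad\text{for }a\ne\hat a,$$
> and give the remaining mass to $\hat a$.
> 4. Play an action drawn from $p$ and update the regression oracle.

Since $w/2\le\lambda+w-1\le w$, we have $q/2\le wp\le q$ away from $\hat a$. In particular $p\le q$ there, so $p$ is a distribution and $p(\hat a)\ge q(\hat a)$. As $w(\hat a)=1$, it follows that
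$$q/w\le2p\qquad\text{and}\qquad\mathbb E_{a\sim p}[w(a)]\le2.\tag{3}$$
The regret analysis uses nothing else about $p$.

ZFLM play $\frac12(q+\mathbb I_{\hat a})/(\lambda+w-1)$, with $\lambda\in[\frac12,1]$ chosen to make the total mass one. Such a $\lambda$ exists because the mass is continuous in $\lambda$, at least one at $\lambda=\frac12$, and at most one at $\lambda=1$. Their rule is therefore exactly step 3 for that value of $\lambda$.

**Lemma 2.** *In each round of Algorithm 1, for every action $a^\star$,*
$$\mathbb E_{a\sim p}\big[f^\star(a^\star)-f^\star(a)\big]\le\frac{4K}{\gamma}+\gamma\,\mathbb E_{a\sim p}\big(\hat f(a)-f^\star(a)\big)^2.$$

This leads to the main result. Parts (a) and (b) are Theorem 2 of ZFLM.

**Theorem 1.** *Let $\delta\in(0,1)$ and $B=\max\{1,\ \mathrm{Reg}_{\mathsf{Sq}}(T)+\log(1/\delta)\}$. Run Algorithm 1 with $\gamma=\sqrt{KT/B}$.*

*(a) For any $C_{\mathrm{opt}}$-approximate design subroutine, with probability at least $1-\delta$,*
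$$\mathrm{Reg}_{\mathsf{CB}}(T)\le133\sqrt{C_{\mathrm{opt}}\,d\,T\,B}.$$

*Suppose further that each round comes with actions $a_1,\dots,a_d$ satisfying $|\det(\phi(a_1),\dots,\phi(a_d))|\ge r^d$, where $r\in(0,1)$.*

*(b) ZFLM's subroutine ReweightedSpanner with $C=2$ achieves $C_{\mathrm{opt}}=4d$, and hence regret $O(d\sqrt{TB})$. The time per round and the memory are*
$$O\big(\mathcal T_{\mathsf{Sq}}+(\mathcal T_{\mathsf{Opt}}d^3+d^4)\log^2(T/r)\big)\quad\text{and}\quad O\big(\mathcal M_{\mathsf{Sq}}+\mathcal M_{\mathsf{Opt}}+d^2+d\log(T/r)\big).$$

*(c) Algorithm 2 below, with the scales $\Sigma_3$, achieves the same regret bound with time per round and memory*
$$O\big(\mathcal T_{\mathsf{Sq}}+(\mathcal T_{\mathsf{Opt}}d^2+d^3)\log T\log(T/r)\big)\quad\text{and}\quad O\big(\mathcal M_{\mathsf{Sq}}+\mathcal M_{\mathsf{Opt}}+d^2\big).$$

Two conventions here match those in ZFLM's proof. First, the floor on $B$ only serves to keep $\eta\le\sqrt T$ in the cost bounds; their tuning has a floor too, through $\log(2/\delta)$. Second, as in their cost analysis, the time bounds do not include exact root-finding for $\lambda$. Since every $\lambda\in[\frac12,1]$ is valid, one may fix $\lambda=1$, or take $O(\log T)$ bisection steps toward their value within the stated time.

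### 4.2 Computational Efficiency

We seek $d$ actions such that every $\bar\phi(a)$ has coordinates in $[-2,2]$ with respect to their reweighted features. Such a set is called a 2-approximate barycentric spanner. The oracle does not optimize over $\bar\phi$, but it can reveal that some coordinate is too large.

Call a finite set $\Sigma\subset(0,\infty)$ of scales *admissible* if it meets $[y,3y]$ for every $y\in[1,\sqrt{1+2\eta}]$. An example is
$$\Sigma_3=\{1,3,9,\dots\}\cap\big[1,\,3\sqrt{1+2\eta}\,\big].$$
The *probes* in a direction $\theta\in\mathbb R^d$ are the oracle answers
$$b_s\in\operatorname*{arg\,max}_{a\in\mathcal A}\langle\phi(a),\eta\hat g+s\theta\rangle,\qquad s\in\Sigma\cup(-\Sigma).$$

**Lemma 3.** *Let $\Sigma$ be admissible. If some action $a$ has $|\langle\bar\phi(a),\theta\rangle|>2$, then some probe has $|\langle\bar\phi(b_s),\theta\rangle|>\sqrt2$.*

We use this test in the local search of Awerbuch and Kleinberg (2008).

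> **Algorithm 2: Spanner search by probes**
>
> Input: actions $a_1,\dots,a_d$ with linearly independent features.
>
> Maintain $\Phi=(\bar\phi(a_1),\dots,\bar\phi(a_d))$ and the rows $\theta_1,\dots,\theta_d$ of $\Phi^{-1}$.
>
> 1. While there are an index $i$ and a probe $b$ in direction $\theta_i$ with $|\langle\bar\phi(b),\theta_i\rangle|\ge\sqrt2$, replace $a_i$ by $b$. The scale set may change after each swap.
> 2. Return the uniform distribution on $a_1,\dots,a_d$.

**Theorem 2.** *Suppose that the input has $|\det(\phi(a_1),\dots,\phi(a_d))|\ge r^d$, and that each scale set is admissible and has at most $m$ elements. Then Algorithm 2 makes at most $n=d\log_2((1+2\eta)/r^2)$ swaps and returns a $4d$-approximate optimal design for $\bar\phi$. It uses time $O\big(d^3+(n+1)\,dm\,(\mathcal T_{\mathsf{Opt}}+d)\big)$ and, apart from the scales, memory $O(\mathcal M_{\mathsf{Opt}}+d^2)$.*

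Appendix B.3 checks that ReweightedSpanner is Algorithm 2 with particular admissible sets of size $O(d\log(T/r))$. The set $\Sigma_3$ has size $O(\log T)$. This accounts for the difference between parts (b) and (c).

**Dispensing with the initial set.** In part (c), the initial actions can be found with $2d$ extra oracle calls, and $\log(T/r)$ is then replaced by $\log(dT)$. Appendix B.4 proves this refinement, which Theorem 1 does not use.

## 5 Additional Related Work

**Analyses of SpannerIGW.** The closest work is ZFLM, whose algorithm and theorem also appear in Zhu (2025). Lemma 1(ii) is the AM–GM inequality, and is the easy half of the variational formula that ZFLM use to build their approximate oracle. What we add is its use on the scores for both halves of the theorem, and the fixed-threshold test of Lemma 3, whose scales need not depend on any determinant. Foster and Rakhlin (2023) present the one-round bound for an exact design in their treatment of linear bandits.

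**Inverse gap weighting and coverage.** Inverse gap weighting, including the device of giving leftover mass to the greedy action, goes back to Abe and Long (1999) and Foster and Rakhlin (2020). Lemma 2 bounds the square-loss Decision-Estimation Coefficient of Foster et al. (2021). Conditions (2) and (3) together are a form of the low-regret and coverage conditions of Agarwal et al. (2014). Xu and Zeevi (2020) and Foster et al. (2020) construct exploration distributions for linear action models by other means. Qin and Zhang (2026) relate such conditions to the Decision-Estimation Coefficient in general.

**Spanners.** The determinant potential in Appendix B.2 and the initialization in Appendix B.4 follow Awerbuch and Kleinberg (2008). That a spanner yields a design is well known, and is Lemma 2 of ZFLM. Hanna et al. (2023) combine a reshaped action set with a linear optimization oracle in batched linear bandits.

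**Concentration.** The exponential moment calculation in Appendix A.2 is the standard one behind Freedman-type inequalities; see Beygelzimer et al. (2011). We apply it once, to a combination of the two quantities that Foster and Rakhlin (2020) control separately.

## 6 Discussion

The regret bound and the efficiency of SpannerIGW both follow from Lemma 1. The argument leaves two questions untouched.

- **Dimension.** An exact design gives regret $O(\sqrt{dTB})$, while a spanner gives $O(d\sqrt{TB})$. Can the former be reached with polynomially many linear optimization queries?
- **Queries.** Algorithm 2 starts afresh in each round. When the features do not depend on the context, can work be reused across rounds with a provable saving?

## References

- N. Abe and P. M. Long (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li and R. Schapire (2014). Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*.
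- B. Awerbuch and R. Kleinberg (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* 74(1).
- A. Beygelzimer, J. Langford, L. Li, L. Reyzin and R. Schapire (2011). Contextual bandit algorithms with supervised learning guarantees. *AISTATS*.
- D. J. Foster, C. Gentile, M. Mohri and J. Zimmert (2020). Adapting to misspecification in contextual bandits. *NeurIPS*.
- D. J. Foster, S. M. Kakade, J. Qian and A. Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- D. J. Foster and A. Rakhlin (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*. arXiv:2002.04926.
- D. J. Foster and A. Rakhlin (2023). Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730.
- O. Hanna, L. Yang and C. Fragouli (2023). Efficient batched algorithm for contextual linear bandits with large action space via soft elimination. *NeurIPS*.
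- H. Qin and C. Zhang (2026). Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456.
- Y. Xu and A. Zeevi (2020). Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876.
- Y. Zhu (2025). Interactive machine learning: From theory to scale. arXiv:2512.23924.
- Y. Zhu, D. J. Foster, J. Langford and P. Mineiro (2022). Contextual bandits with large action spaces: Made practical. *ICML*. arXiv:2207.05836.

## A Proofs from Section 4.1

### A.1 Proof of Lemma 2

Take $u=\eta(g^\star-\hat g)$. By Lemma 1(i), $\ell_u$ equals $\eta f^\star$ up to a constant. So for every $a$, Lemma 1(ii) and (2) give
$$\eta\big(f^\star(a^\star)-f^\star(a)\big)=\ell_u(a^\star)+\ell_{-u}(a)+2w(a)\le\frac K2\,\mathbb E_{b\sim q}\frac{\langle\phi(b),u\rangle^2}{w(b)}+2w(a).$$
Average over $a\sim p$. By (3), the averaged right side is at most $K\eta^2\,\mathbb E_p(\hat f-f^\star)^2+4$. Divide by $\eta=\gamma/K$. ∎

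### A.2 Proof of Theorem 1(a)

If $\gamma<1$, then $\sqrt{KTB}>KT\ge T$, and the claim holds because regret never exceeds $2T$. So assume $\gamma\ge1$.

Write $\hat y_t=\hat f_t(x_t,a_t)$ and $y_t=f^\star(x_t,a_t)$, and set
$$R_t=r_t(a^\star_t)-r_t(a_t),\qquad L_t=(\hat y_t-r_t(a_t))^2-(y_t-r_t(a_t))^2,\qquad \mathcal E_t=\mathbb E_t(\hat y_t-y_t)^2.$$
Then $|R_t|\le2$ and $|L_t|\le4$. The factorization $L_t=(\hat y_t-y_t)(\hat y_t+y_t-2r_t(a_t))$ gives $\mathbb E_tL_t=\mathcal E_t$ and $\mathbb E_tL_t^2\le16\mathcal E_t$.

Put $Z_t=(R_t/\gamma-2L_t)/128$, so that $|Z_t|\le1$. Lemma 2 and the inequality $(\alpha+\beta)^2\le2\alpha^2+2\beta^2$ give, respectively,
$$\mathbb E_tZ_t\le\frac{4K/\gamma^2-\mathcal E_t}{128},\qquad \mathbb E_tZ_t^2\le\frac{8/\gamma^2+128\,\mathcal E_t}{128^2}.$$
The terms in $\mathcal E_t$ cancel when these are added. Since $e^z\le1+z+z^2$ on $[-1,1]$ and $K\ge1$,
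$$\mathbb E_t\,e^{Z_t}\le1+\frac{5K}{128\gamma^2},\qquad\text{and hence}\qquad\mathbb E\exp\Big(\sum_{t=1}^TZ_t\Big)\le\exp\Big(\frac{5KT}{128\gamma^2}\Big).$$
By (1), $\sum_tL_t\le\mathrm{Reg}_{\mathsf{Sq}}(T)$. Markov's inequality therefore shows that, with probability at least $1-\delta$,
$$\mathrm{Reg}_{\mathsf{CB}}(T)\le\frac{5KT}\gamma+2\gamma\,\mathrm{Reg}_{\mathsf{Sq}}(T)+128\gamma\log\frac1\delta\le133\sqrt{KTB}.\qquad∎$$

## B Proofs and Supporting Results from Section 4.2

### B.1 Proof of Lemma 3

By admissibility, there is $s\in\Sigma\cup(-\Sigma)$ with the sign of $\langle\phi(a),\theta\rangle$ and with $\rho=\sqrt{w(a)}/|s|\in[\frac13,1]$. By Lemma 1(i), the probe $b_s$ maximizes $\ell_{s\theta}$. Lemma 1(ii) then gives
$$\tfrac14s^2\langle\bar\phi(b_s),\theta\rangle^2\ \ge\ \ell_{s\theta}(b_s)\ \ge\ \ell_{s\theta}(a)\ >\ 2|s|\sqrt{w(a)}-w(a)\ =\ s^2\rho(2-\rho)\ \ge\ \tfrac59s^2.$$
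Thus $\langle\bar\phi(b_s),\theta\rangle^2>20/9>2$. ∎

### B.2 Proof of Theorem 2

Write $c_i(a)=\langle\bar\phi(a),\theta_i\rangle$, so that $\bar\phi(a)=\sum_ic_i(a)\bar\phi(a_i)$.

*Termination.* By Cramer's rule, replacing $a_i$ by $b$ multiplies $|\det\Phi|$ by $|c_i(b)|\ge\sqrt2$. So whatever scales are used,
$$\big(r/\sqrt{1+2\eta}\big)^d\le|\det\Phi|\le1\tag{4}$$
holds throughout. The lower bound holds initially because $w\le1+2\eta$, and the upper bound is Hadamard's inequality. Hence there are at most $n$ swaps.

*Correctness.* At termination, Lemma 3 gives $|c_i(a)|\le2$ for all $i$ and $a$. By Cauchy–Schwarz, for the returned distribution $q$,
$$\langle\bar\phi(a),u\rangle^2\le4d\sum_{i=1}^d\langle\bar\phi(a_i),u\rangle^2=4d^2\,\mathbb E_{b\sim q}\langle\bar\phi(b),u\rangle^2.$$
This is (2) with $C_{\mathrm{opt}}=4d$.

*Computational complexity.* The initial inverse and determinant cost $O(d^3)$. The loop condition is tested at most $n+1$ times. Each test uses at most $2dm$ probes, processed one at a time at cost $\mathcal T_{\mathsf{Opt}}+O(d)$ each. After a swap, the new rows are $\theta_i'=\theta_i/c_i(b)$ and $\theta_j'=\theta_j-c_j(b)\theta_i'$ for $j\ne i$, which costs $O(d^2)$. The matrices occupy $O(d^2)$ memory. ∎

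### B.3 Proof of Theorem 1(b) and (c)

Outside the design subroutine, a round costs $O(\mathcal T_{\mathsf{Sq}}+\mathcal T_{\mathsf{Opt}}+d^2)$ time and $O(\mathcal M_{\mathsf{Sq}}+\mathcal M_{\mathsf{Opt}}+d)$ memory, since $p$ is supported on at most $d+1$ actions. Also $\eta=\sqrt{T/(KB)}\le\sqrt T$, so $n=O(d\log(T/r))$.

Part (c) is now Theorem 2 with $m=|\Sigma_3|=O(\log T)$, generating the scales one at a time.

For (b), recall what ReweightedSpanner does when $C=2$ (ZFLM, Algorithms 3 and 4). Let $D=\det\Phi$ and $N=\lceil d\log_{4/3}((1+2\eta)/r)\rceil$. For an index $i$, it queries the oracle at the vectors
$$2\varepsilon D\theta_i+\varepsilon^2\eta\hat g=\varepsilon^2\Big(\eta\hat g+\frac{2D}\varepsilon\theta_i\Big),\qquad\varepsilon=\pm(3/4)^k,\quad1\le k\le N.$$
It swaps in the best answer if that multiplies $|D|$ by at least $\sqrt2$, and it stops when no index yields a swap. This is Algorithm 2 with
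$$\Sigma=\{2|D|(4/3)^k:1\le k\le N\}.$$
By (4), the smallest scale is at most $8/3$ and the largest is at least $2(1+2\eta)^{d/2}\ge\sqrt{1+2\eta}$. Consecutive scales have ratio $4/3$, so $\Sigma$ is admissible. Theorem 2 with $m=N=O(d\log(T/r))$ gives the design guarantee and the time bound. Storing the grid and its answers adds $O(N)$ memory.

In both cases, the regret bound is part (a) with $C_{\mathrm{opt}}=4d$. ∎

### B.4 Initialization without a Determinant Assumption

Start from the identity matrix $M$. For $i=1,\dots,d$, let $\psi_i$ be row $i$ of the current $M^{-1}$. Use two oracle calls to find an action $a_i$ maximizing $|\langle\phi(a),\psi_i\rangle|$, and overwrite column $i$ of $M$ with $\phi(a_i)$. The maximum is positive because the features span $\mathbb R^d$, so $M$ stays invertible. With the row updates of Appendix B.2, the total time is $O(d\,\mathcal T_{\mathsf{Opt}}+d^3)$.

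Let $\Psi$ have rows $\psi_i/\langle\phi(a_i),\psi_i\rangle$. Then $\Psi\bar\phi(a)\in[-1,1]^d$ for every $a$. For the final $M$, the matrix $\Psi M$ is triangular with unit diagonal, since $\psi_i$ is orthogonal to $\phi(a_j)$ for $j<i$.

Run Algorithm 2 from these actions with the scales $\Sigma_3$. The quantity $|\det(\Psi\Phi)|$ starts at no less than $(1+2\eta)^{-d/2}$ and grows by a factor of at least $\sqrt2$ with each swap. By Hadamard's inequality it never exceeds $d^{d/2}$. So we may take $n=d\log_2(d(1+2\eta))=O(d\log(dT))$ in Appendix B.2, and the rest of that proof is unchanged. ∎
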